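# The Minimax Cost of Activation Drift in Local-Loss Federated Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated split learning with local losses, the server trains on activations whose distribution drifts as the clients learn. The known convergence theorem charges the server for the total-variation drift of every round it uses. We show that most of this charge is avoidable. The server can learn to reweight old activations, and it needs no knowledge of the drift to do so. With $K$ uploads per round and drift $\delta_m$ at age $m$, our algorithm attains squared gradient norm
$$\max_m\ \min\{\delta_m^2,\ (\delta_m/Km)^{1/2}\}$$
up to logarithms. The exponent $1/2$ becomes $2/3$ when the individual losses are smooth. We prove that both rates are optimal up to logarithms for every drift profile, even against a server with unlimited memory and computation. For drift that decreases linearly over $T$ rounds, the earlier guarantee of $T^{-1/3}$ improves to $(KT)^{-1/2}$, the rate with no drift at all.

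## 1 Introduction

Split learning reduces the work of federated clients by placing the later layers of a model on a server. The paper *Accelerating Federated Split Learning via Local-Loss-Based Training*, cited below as [LL], also removes the backward messages. Clients minimize an auxiliary loss, and the server learns from the activations they upload.

The server's inputs therefore change during training. Let $F_S$ be the server loss under the optimal client model. Let $\bar d^t$ be the $L^1$ distance between the activation law at round $t$ and the law under that model, averaged over clients. For smoothness $L$, gradient norms at most $G$, initial gap $\Delta$ and step sizes $\eta_t$ with sum $\Gamma_T$, the server-side part of the main theorem [LL, Theorem 2] reads
$$\frac1{\Gamma_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla F_S(w_S^t)\|^2\le\frac{4\Delta}{3\Gamma_T}+\frac{G^2}{\Gamma_T}\sum_{t<T}\Big(\eta_t\bar d^t+\frac L2\eta_t^2\Big).\tag{1}$$

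The only defence against drift in (1) is to give drifted rounds little weight. This wastes data. A distribution at distance $0.1$ from the target shares most of its mass with the target, although the server does not know which part.

**Contributions:** We determine, up to logarithms, the best possible replacement for (1).

- We give a **polynomial-time server algorithm** that learns importance weights for old activations while it optimizes. It adapts to unknown drift, and the client updates are those of [LL].
- We prove a **dimension-free rate for every drift profile** (Theorem 1). The gain can be polynomial in $T$, both over (1) and over the sharper bounds in which the drift is squared.
- We prove a **matching lower bound for every profile** against all server procedures (Theorem 2).

## 2 Backgrounds and Related Works

**Local-loss-based training:** The drift analysis comes from Belilovsky et al. (2020). Mu & Shen (2025) and Kou et al. (2026) use the same total-variation drift for later variants of [LL]. Nair et al. (2025) restore feedback from the server and study the end-to-end loss, which is a different objective.

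**Optimization with bias and drift:** Without drift, the standard non-convex rates from $n$ samples are $n^{-1/2}$ and, for smooth samples, $n^{-2/3}$. Arjevani et al. (2023) prove corresponding oracle lower bounds. Biased-SGD analysis (Ajalloeian & Stich, 2020) replaces the drift in (1) by its square. This is the strongest earlier guarantee we know under the assumptions of [LL], and it still amounts to selecting a window of rounds. Windows are also the classical remedy for drift in learning theory (Barve & Long, 1997). Our final selection step uses Lepski's (1991) rule, in the manner of Mazzetto & Upfal (2023).

**Reweighting and data reuse:** Our algorithm combines several known ideas.

- The telescoping sum is from multilevel Monte Carlo (Giles, 2008).
- The weight update is a form of exponentiated gradient (Kivinen & Warmuth, 1997) and private multiplicative weights (Hardt & Rothblum, 2010). Liu et al. (2021) use the latter to reweight auxiliary data, and Ghazi et al. (2024) extend it to vector queries. Ren et al. (2018) reweight examples by gradient alignment.
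- Noise makes a holdout set reusable (Dwork et al., 2015). We analyze this through mutual information (Xu & Raginsky, 2017; Feldman & Steinke, 2018).
- The model update uses recursive momentum (Cutkosky & Orabona, 2019) and normalized steps (Cutkosky & Mehta, 2020).

The new point is that a correction of size $\mu$ can be both learned and applied using only a $\mu$ fraction of the samples.

**Lower bounds:** A server holding an activation knows its entire loss function. This is the global oracle model of Foster et al. (2019), to which first-order lower bounds do not apply. Our construction draws on chain functions (Carmon et al., 2020) and fingerprinting (Hardt & Ullman, 2014; Steinke & Ullman, 2015).

## 3 Proposed Algorithm

### 3.1 Local Loss Functions

An *upload* $z$ is the activation and label of a uniform example from a uniform client. Let $P^t$ be its law in round $t\in\{0,\dots,T-1\}$, and let $P$ be its law under a target client model. The target may be the optimum $\mathbf w_C^*$, as in [LL], or any function of the client trajectory, such as the final model. Writing $Pf=\int f\,dP$, the server loss is $F_S(w)=P\ell(\cdot;w)$.

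Round $T-1-m$ has *age* $m$. A *drift profile* is a sequence $0\le\delta_0\le\dots\le\delta_T=2$ such that
$$\|P^{T-1-m}-P\|_1\le\delta_m\qquad(m<T).\tag{2}$$
By convexity, $\|P^t-P\|_1\le\bar d^t$, so bounds on the drift of [LL] give a profile. If non-monotone drift bounds are known, the rounds can be sorted by those bounds instead of by age.

### 3.2 Algorithm Description

Rescale so that $G=L=1$. The parameter $\kappa$ equals $4$ in general and $3$ for smooth samples. The symbol $c_0$ denotes a small absolute constant, fixed in Appendix A.

**Step 1 (Client update and upload):** Clients train as in [LL]. In each round the server collects $K\ge3$ independent uploads, sampled independently of the clients and examples used for the client updates.

It forms a *training*, a *calibration* and a *validation* stream, each with $\lfloor K/3\rfloor$ uploads per round. Each stream is indexed from newest to oldest by $i=1,\dots,n$, where $n=\lfloor K/3\rfloor T$. Given the client trajectory, all uploads are independent, and the three with index $i$ have a common law $P_i$.

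**Step 2 (Blocks):** The server runs Steps 2–4 once for every integer $J\ge1$ with $4\cdot2^{\kappa J}\le n$. Set
$$\epsilon=2^{-J},\qquad M=\epsilon^{-2},\qquad a=\epsilon^{4-\kappa},\qquad \mu_j=2^j\epsilon,\qquad b_j=2^j\epsilon^{3-\kappa}.$$
Starting from index $1$, form consecutive blocks $j=0,\dots,J$ of $2Mb_j$ indices each.

For $1\le j\le J$, maintain a score function $\theta_j^s(z)$ with $\theta_j^0=0$, and put
$$h_j^s=\frac{\mu_j\sinh\theta_j^s}{1+\mu_j\cosh\theta_j^s}.$$
Set $h_0^s=0$ and $h_{J+1}^s=1$. The weight function of block $j$ is $\omega_j^s=h_j^s+h_{j+1}^s$. Starting from $w_0$, repeat Steps 3 and 4 for $s=0,\dots,M-1$, with $q_s=\nabla\ell(\cdot;w_s)$.

**Step 3 (Server-side model update):** Draw $b_j$ unused indices uniformly without replacement from each block $j$. Let $\tilde P_j^s$ be the empirical measure of their training uploads. With all terms of index $-1$ equal to zero, set
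$$f_j^s=\omega_j^sq_s-(1-a)\omega_j^{s-1}q_{s-1},\qquad v_s=(1-a)v_{s-1}+\sum_{j=0}^J\tilde P_j^sf_j^s.$$
Then set $w_{s+1}=w_s-\epsilon v_s/\|v_s\|$, with no move if $v_s=0$.

**Step 4 (Weight update):** Let $\hat P_j^s$ be the empirical measure of the calibration uploads in block $j$ whose indices were unused at the start of iteration $s$. For $1\le j\le J$, draw a fresh $\xi_j^s\sim N(0,I)$ and set
$$\hat e_j^s=\hat P_{j-1}^s[(1-h_j^s)q_s]-\hat P_j^s[(1+h_j^s)q_s],$$
$$c_j^s=c_0\mu_j\hat e_j^s+\epsilon\xi_j^s,\qquad \theta_j^{s+1}=\theta_j^s+\langle c_j^s,q_s\rangle.$$

**Step 5 (Selection):** Let $\mathcal C$ contain $w_0$ and all iterates of all runs. Let $g_i(w)$ be the mean gradient over the first $i$ validation uploads, and put $t_i=4\sqrt{\log(KT)/i}$. Take the largest $i\le n$ such that
$$\|g_i(w)-g_{i'}(w)\|\le4t_{i'}\quad\text{for all }i'\le i,\ w\in\mathcal C.$$
Output a minimizer $\hat w$ of $\|g_i\|$ over $\mathcal C$.

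### 3.3 Analysis: Computation, Communication and Latency

No gradients are sent to the clients. The independent upload cohort at most doubles the number of clients contacted per round. The upload protocol does not depend on $T$, so the guarantee is available after any round while the clients continue to train.

The cost falls on the server. It stores the uploads and evaluates $O((KT)^{1+2/\kappa})$ gradients after round $T$. We improve accuracy per upload and claim no gain in server latency.

## 4 Convergence Analysis

All statements are conditional on the client trajectory. The first two assumptions are the server-side assumptions of [LL], with the gradient bound stated for all $w$. The third is optional.

**Assumption 1** *$F_S$ is $L$-smooth and $F_S(w_0)-\inf F_S\le\Delta$.*

**Assumption 2** *$\|\nabla\ell(z;w)\|\le G$ for all $z$ and $w$.*

**Assumption 3 (only for $\kappa=3$)** *Every $\ell(z;\cdot)$ is $L$-smooth.*

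Define
$$\mathcal R_\kappa=\max_{0\le m\le T}\ \min\Big\{\delta_m^2,\ \Big(\frac{\delta_m}{Km}\Big)^{2/\kappa}\Big\}.$$
The term $m=0$ is read as $\delta_0^2$. The term $m=T$ is the drift-free rate $(2/KT)^{2/\kappa}$.

**Theorem 1** *Let $\kappa=4$ under Assumptions 1–2, or $\kappa=3$ under Assumptions 1–3. There is an absolute constant $C$ such that, for every profile satisfying (2),*
$$\mathbb E\|\nabla F_S(\hat w)\|^2\le C\Big(G^2\log^3(KT)+\frac{L^2\Delta^2}{G^2}\Big)\mathcal R_\kappa .$$
*The algorithm uses neither the profile nor $\Delta$.*

**Theorem 2** *Fix $\kappa\in\{3,4\}$, $K\ge3$, $T\ge1$, positive $G,L,\Delta$, and any profile. For every randomized server procedure there are a loss, finite client datasets and a sequence of client encoders, satisfying (2) and the corresponding assumptions, such that*
$$\mathbb E\|\nabla F_S(\hat w)\|^2\ge c\,G^2\,\mathcal R_\kappa/\log^{66}(KT).$$
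*Here $c>0$ depends only on $L\Delta/G^2$. The procedure may know the loss and the profile, and may process the $KT$ uploads in any way.*

The proofs are in Appendices A and B. The contribution of Theorem 2 is its dependence on the profile; the drift-free exponents are the familiar ones.

**Comparison with (1):** Take $G=L=\Delta=1$ and $\bar d^{T-1-m}=\delta_m$, and fix $m$. If rounds of age at least $m$ carry half of $\Gamma_T$, the right side of (1) is at least $\delta_m/2$. Otherwise $\sum\eta_t^2\ge\Gamma_T^2/(4m)$, and it is at least $(2m)^{-1/2}$. Thus no choice of step sizes brings (1) below $\mathcal R_4/4$. Table 1 shows that the gap can be polynomial.

Table 1: Guarantees for fixed $K$, omitting logarithms.

| Bound | Assumptions | $\delta_m=m/T$ | $\delta_m=\sqrt{m/T}$ |
|---|---|---|---|
| (1), best step sizes | 1–2 | $T^{-1/3}$ | $T^{-1/4}$ |
| Best window, $\min_m(m^{-1/2}+\delta_m^2)$ | 1–2 | $T^{-2/5}$ | $T^{-1/3}$ |
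| **Theorem 1** | 1–2 | $T^{-1/2}$ | $T^{-2/5}$ |
| Best window, $\min_m(m^{-2/3}+\delta_m^2)$ | 1–3 | $T^{-1/2}$ | $T^{-2/5}$ |
| **Theorem 1** | 1–3 | $T^{-2/3}$ | $T^{-1/2}$ |

**Drift at a constant rate:** Suppose the target is the current client model and the law moves by at most $\rho$ per round. Then $\mathcal R_\kappa=O\big(((\rho+1/T)/K)^{2/\kappa}\big)$. For $\kappa=3$, the drift term has the same order as $\min_m\{(Km)^{-1}+\rho^2m^2\}$, the squared error of tracking a single mean with a sliding window.

**Scope:** As with (1), the bounds are informative only when total variation is small, as it can be for quantized or noisy activations. The lower-bound instances have very large dimension. We have not optimized the logarithms or the dependence on $L\Delta/G^2$.

## 5 Conclusion

Up to logarithms, the cost of activation drift is $\mathcal R_\kappa$. In normalized units, gradient norm $\epsilon$ is attainable exactly when, for every $\mu\in[\epsilon,1]$, about $\mu\epsilon^{-\kappa}$ uploads have drift at most $\mu$. Window-based bounds require all $\epsilon^{-\kappa}$ uploads to have drift at most $\epsilon$. Whether the optimal rate can be reached with nearly linear server computation remains open.

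## A Proof of Theorem 1

In both appendices $G=L=1$, so $\Delta$ stands for $L\Delta/G^2$. The constants $C,c$ may change from line to line.

Let $\epsilon$ be the power of two in $[3\sqrt{\mathcal R_\kappa},6\sqrt{\mathcal R_\kappa})$. If $\epsilon>1/2$, the theorem follows from $\|\nabla F_S\|\le1$. Otherwise we study the run with this $\epsilon$. That run exists, because $n\ge KT/5$ and $\mathcal R_\kappa^{\kappa/2}\ge2/(KT)$.

The age $m$ of index $i$ satisfies $Km\le5i$. The definition of $\mathcal R_\kappa$ therefore gives
$$\|P_i-P\|_1\le\epsilon+\epsilon^\kappa i.\tag{3}$$
Indices in block $j$ are below $4Mb_j$, so their laws are within $5\mu_j$ of $P$.

Let $P_j^s$ be the average of $P_i$ over the indices of block $j$ that are unused at the start of iteration $s$. There are $(2M-s)b_j\ge Mb_j$ of them. Define $e_j^s$ like $\hat e_j^s$, with $P_j^s$ in place of $\hat P_j^s$ for each block.

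### A.1 Reuse of the calibration stream

**Lemma 1** *$\mathbb E\|\hat e_j^s-e_j^s\|^2\le C\epsilon^2$ for all $j,s$.*

*Proof.* Condition on the training stream and on all index draws. Then $w_s$ and $h_j^s$ are functions of the earlier entries of the transcript $\mathcal T=(c_j^s)_{j,s}$.

Fix those entries and change one calibration upload $z_i$ in block $l$. Only $\hat e_l^s$ and $\hat e_{l+1}^s$ can change, each by at most $4/(Mb_l)$. Since $\mu_l/b_l\le\epsilon$, the Gaussian means move by at most $C\epsilon/M$. Each iteration thus contributes at most $C/M^2$ to the KL divergence between the two transcript laws. The chain rule and convexity give $I(z_i;\mathcal T\mid z_{-i})\le C\epsilon^2$. By independence, every index set $A$ satisfies
$$I(z_A;\mathcal T)\le\sum_{i\in A}I(z_i;\mathcal T\mid z_{-i})\le C|A|\epsilon^2.$$

For a fixed vector function $f$ with $\|f\|\le2$, put
$$X_f=\Big\||A|^{-1}\sum_{i\in A}(f(z_i)-P_if)\Big\|.$$
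We have $\mathbb EX_f\le2/\sqrt{|A|}$, so McDiarmid's inequality gives $\mathbb Ee^{c|A|X_f^2}\le2$. When $f$ is chosen from $\mathcal T$, the Donsker–Varadhan inequality yields
$$c|A|\,\mathbb EX_f^2\le I(z_A;\mathcal T)+\log2.$$
Apply this to $f=(1\mp h_j^s)q_s$ and the unused indices of blocks $j-1$ and $j$. In both cases $|A|\ge\epsilon^{-2}$. ∎

### A.2 Learning the weights

**Lemma 2** *For $1\le j\le J$, let $S_j^s=P_{j-1}^s+P_j^s$. Then $\mathbb E\,S_j^s[(h_j^s)^2]\le CJ\mu_j$ for all $s\le M$, and*
$$\sum_{s<M}\mathbb E\|e_j^s\|^2\le CJ,\qquad \sum_{s<M}\mathbb E\,S_j^s[(h_j^{s+1}-h_j^s)^2]\le CJ\mu_j.$$

*Proof.* Drop the index $j$ where possible and put $\eta=c_0\mu$. Define
$$\Psi(\theta)=\log(1+\mu\cosh\theta),\qquad u(\theta)=\frac{\mu\cosh\theta}{1+\mu\cosh\theta}.$$
Then $h=\Psi'(\theta)$, and
$$|\Psi'|\le u\le1,\quad 0\le\Psi''\le u,\quad u(\theta+x)\le e^{|x|}u(\theta),\quad \Psi\ge\max\{u,\ |\theta|-\log(2/\mu)\}.$$
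For $|r|\le1$, writing $\Psi=(1-|r|)\Psi+|r|\Psi$ gives
$$\Psi-r\theta\ge u-|r|\log(2e/\mu).$$
Let $P',P''$ be probability measures with $\|P'-P''\|_1\le10\mu$. Taking $r=d(P'-P'')/d(P'+P'')$ and integrating, we obtain
$$\Phi(\theta;P',P''):=(P'+P'')\Psi(\theta)-(P'-P'')\theta+10\mu\log\frac{2e}\mu\ \ge\ (P'+P'')u(\theta).\tag{4}$$
Put $\Phi_s=\Phi(\theta^s;P_{j-1}^s,P_j^s)$. Then $\Phi_0\le CJ\mu$ and $S^su(\theta^s)\le\min\{2,\Phi_s\}$.

There is an absolute $C_1\ge1$ such that $\mathbb E[x^2e^{2|x|}]\le C_1\mathbb Ex^2$ for every Gaussian $x$ whose absolute mean and variance are at most one. Fix $c_0=1/(8C_1)$. Since $\|\hat e^s\|\le4$, this applies to $x=\langle c^s,q_s(z)\rangle$, for which $\mathbb E_\xi x^2\le\eta^2\|\hat e^s\|^2+\epsilon^2$. Taylor's formula gives
$$\mathbb E_\xi\Phi(\theta^{s+1};P_{j-1}^s,P_j^s)\le\Phi_s-\eta\langle e^s,\hat e^s\rangle+2C_1\eta^2\|\hat e^s\|^2+C_1\epsilon^2\Phi_s,\tag{5}$$
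$$\mathbb E_\xi\,S^s[(h^{s+1}-h^s)^2]\le2C_1\eta^2\|\hat e^s\|^2+C_1\epsilon^2\Phi_s.\tag{6}$$

Iteration $s$ removes a fraction $1/(2M-s)$ of the unused indices of each block. The functional $\Phi$ is affine in its pair of measures, and (4) shows that it is nonnegative on the removed pair. Hence
$$\Phi_{s+1}\le(1+1/M)\,\Phi(\theta^{s+1};P_{j-1}^s,P_j^s).$$
Now use $-2\langle e,\hat e\rangle=\|e-\hat e\|^2-\|e\|^2-\|\hat e\|^2$, the bound $2C_1\eta\le1/4$, and Lemma 1 in (5):
$$\mathbb E\Phi_{s+1}+\frac\eta4\,\mathbb E\big(\|e^s\|^2+\|\hat e^s\|^2\big)\le\Big(1+\frac CM\Big)\mathbb E\Phi_s+\frac{C\mu}M.$$
Iterating gives $\mathbb E\Phi_s\le CJ\mu$. This proves the first claim, since $h^2\le u$. Summing gives $\sum_s\mathbb E(\|e^s\|^2+\|\hat e^s\|^2)\le CJ$, which proves the second. The third follows by summing (6). ∎

### A.3 Convergence of the server-side model

Let $Y_s=\sum_{j=0}^JP_j^s(\omega_j^sq_s)$. The residuals telescope: $\sum_{j=1}^Je_j^s=P_0^sq_s-Y_s$. Since $\|P_0^s-P\|_1\le5\epsilon$, Lemma 2 gives
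$$\sum_{s<M}\mathbb E\|Y_s-\nabla F_S(w_s)\|^2\le CJ^3.\tag{7}$$

Unused training uploads are independent of the past. Therefore $N_s=\sum_j(\tilde P_j^s-P_j^s)f_j^s$ is a martingale difference. The blocks are sampled independently, and sampling without replacement does not increase variance. Thus
$$\mathbb E\|N_s\|^2\le\sum_jb_j^{-1}\,\mathbb E\,P_j^s\|f_j^s\|^2.$$
By Lemma 2 and $\mu_J=1$, we have $\mathbb E\,P_j^s[(\omega_j^s)^2]\le CJ\mu_j$ for every block.

If $\kappa=4$, then $a=1$ and $\mu_j/b_j=\epsilon^2$. It follows that $\sum_s\mathbb E\|N_s\|^2\le CJ^2$.

If $\kappa=3$, then $a=\mu_j/b_j=\epsilon$. Assumption 3 gives, for $s\ge1$,
$$\|f_j^s\|\le2\epsilon|\omega_j^s|+|\omega_j^s-\omega_j^{s-1}|.$$
Using $P_j^s\le2P_j^{s-1}$ and Lemma 2, we get $\sum_s\mathbb E\,P_j^s\|f_j^s\|^2\le CJ\mu_j$, including the term $s=0$.

In both cases, then, $\sum_s\mathbb E\|N_s\|^2\le CaJ^2$. Next,
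$$v_s-Y_s=(1-a)(v_{s-1}-Y_{s-1})+N_s+B_s,$$
where
$$B_s=(1-a)\sum_j(P_j^{s-1}-P_j^s)(\omega_j^{s-1}q_{s-1}).$$
We have $\|B_s\|\le CJ/M$ because $\|P_j^s-P_j^{s-1}\|_1\le2/M$. Unrolling the recursion and using $a^2M\ge1$ gives
$$\sum_{s<M}\mathbb E\|v_s-Y_s\|^2\le\frac2a\sum_s\mathbb E\|N_s\|^2+\frac{CJ^2}{a^2M}\le CJ^2.\tag{8}$$

By smoothness, the normalized step satisfies
$$F_S(w_{s+1})\le F_S(w_s)-\epsilon\|\nabla F_S(w_s)\|+2\epsilon\|v_s-\nabla F_S(w_s)\|+\epsilon^2/2.$$
Summing over $s$ yields
$$\min_{s<M}\|\nabla F_S(w_s)\|\le(\Delta+\tfrac12)\epsilon+\frac2M\sum_{s<M}\|v_s-\nabla F_S(w_s)\|.$$
Squaring and applying (7) and (8), we obtain
$$\mathbb E\min_{w\in\mathcal C}\|\nabla F_S(w)\|^2\le C(\Delta^2+J^3)\epsilon^2.\tag{9}$$

### A.4 Selection

The set $\mathcal C$ has at most $KT$ elements and is independent of the validation stream. By McDiarmid's inequality and a union bound, with probability at least $1-1/(KT)$, every $g_i(w)$ with $w\in\mathcal C$ is within $t_i$ of its mean.

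For $i\le M$, (3) bounds the bias of $g_i$ by $2\epsilon\le t_i$. So on this event $i=M$ passes the test in Step 5. The selected index is then at least $M$, and its estimates are within $6t_M$ of the true gradients. Hence
$$\|\nabla F_S(\hat w)\|\le\min_{w\in\mathcal C}\|\nabla F_S(w)\|+12t_M.$$
The exceptional event contributes at most $1/(KT)\le\mathcal R_\kappa$ to the mean square. Combining this with (9) and $J\le C\log(KT)$ proves the theorem. ∎

## B Proof of Theorem 2

We construct a loss whose stationary points encode valid paths in a hidden tree. Every upload can check a given path. Only a small fraction, absent from the drifted rounds, can help to find one. Notation other than that of Theorem 2 is local to this appendix.

Let $k$ be a sufficiently large integer, and put $d=2^k$, $\tau=d^{-1/4}$ and $\gamma=k^{-4}$. Let $H$ be an integer with $1\le H\le d^{1/20}$.

For $X\in\{\pm1\}^{d\times d}$ with columns $X_l$, let $\bar X$ be the average column. Put $a(X)=\bar X/\|\bar X\|$, or a fixed unit vector if $\bar X=0$. These directions form a set $\mathcal A$ of size at most $(d+1)^d$.

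The tree has depth $H$. Each non-leaf node $v$ has *slots* $o=(v,i)$, $i\in[d]$. Its children are the triples $(o,a,y)$ with $a\in\mathcal A$ and $y\in\tau\mathbb Z\cap[\gamma,4]$. There are at most $e^{CHdk}$ nodes.

A *table* $z=(\pi,\zeta)$ consists of numbers $\pi_v\in[0,1]$ and vectors $\zeta_o\in\mathbb R^d$, with $\pi_{\rm root}=1$ and $\sum_y\pi_{(o,a,y)}\le5$ for all $o,a$. Put $Z=\max_o\|\zeta_o\|$. A table is *regular* if the following hold.

- **(R1)** $Z\le4$.
- **(R2)** If $v$ is not a leaf and $\pi_v>1/4$, then $d^{-1}\sum_i\|\zeta_{(v,i)}\|^2\ge1/8$.
- **(R3)** If $a\in\mathcal A$ and $\langle a,\zeta_o\rangle>2\gamma$, then $\pi_{(o,a,y)}\ge3/4$ for some $y$.

### B.1 From stationary points to leaves

**Lemma 3** *There is a function $f(w;z)$, affine in $z$, that is $C(1+Z)$-smooth in $w$ and satisfies $\|\nabla f\|\le C(\sqrt H+k+Z)$. For regular $z$, $f(0;z)-\inf f(\cdot;z)\le CH$. There is also a randomized map from points to leaves, independent of $z$, with the following property. If $z$ is regular and $\|\nabla f(w;z)\|\le k^{-22}$, then the leaf obtained from $w$ has $\pi_v>1/4$ with probability at least $1/2$.*

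*Proof.* Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $S\ge0$ and $S''$ is bounded, $(S')^2\le CS$.

**Variables.** The point $w$ consists of:

- a clock $s\in\mathbb R$;
- memory blocks $x_h=(x_v)_{|v|=h}$ for $1\le h\le H$, where $|v|$ is the depth of $v$;
- registers $b_j=(b_{j,o})_o$ for $0\le j\le k$, where $b_{j,o}\in(\mathbb R^{1+d})^{\otimes2^j}$.

We fix $x_0=x_{\rm root}=1$ and write $e_0$ for the extra basis vector of $\mathbb R^{1+d}$.

**Targets and penalties.** For $h<H$, put $\alpha_h=1-S(\|x_{h+1}\|-1)$ and $\beta_h=1-S(\|x_{h+1}\|-2)$. For non-leaf $v$, put $\psi_v=\alpha_{|v|}x_v$. Let $D(b)=b\otimes b/\|b\|$, with $D(0)=0$. Define targets and residuals by
$$t_{0,(v,i)}=\frac{\psi_v\,e_0}{\sqrt{d(1+\|\psi\|^2)}},\qquad t_{j,o}=D(b_{j-1,o}),\qquad r_j=b_j-t_j.$$
For a large absolute constant $B$, set
$$q(b,c)=\|b\|^2+\|c\|^2-2\Big[1-S\Big(\frac{\|c\|}{B\|b\|}-1\Big)\Big]\langle c,D(b)\rangle,\qquad q(0,c)=\|c\|^2.$$
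Let $q_0=\|r_0\|^2$ and $q_j=\sum_oq(b_{j-1,o},b_{j,o})$ for $j\ge1$.

Write $r=c-D(b)$. If $\|c\|\le B\|b\|$, then $q=\|r\|^2$. Otherwise $\|r\|\ge(B-1)\|b\|$, while $\|\nabla_cq-2r\|\le C\|b\|$ with $C$ independent of $B$. For large $B$ we therefore have
$$0\le q_j\le9\|r_j\|^2,\qquad\langle\nabla_{b_j}q_j,r_j\rangle\ge\|r_j\|^2.\tag{10}$$

**Rewards.** Let $A_j(\zeta)$ be the average, over the $2^j$ tensor factors, of $e_0\zeta^\top+\zeta e_0^\top$ acting on that factor. Put
$$\mathbf M_j=\bigoplus_{o=(v,i)}\beta_{|v|}A_j(\zeta_o),\qquad\phi_j=\langle b_j,\mathbf M_jb_j\rangle.$$
Then $\|\mathbf M_j\|\le Z$, and
$$\langle t_0,\mathbf M_0t_0\rangle=0,\qquad\langle t_j,\mathbf M_jt_j\rangle=\phi_{j-1}\quad(j\ge1).\tag{11}$$

**Readout.** Put $\xi_o(X)=2^{-d^2/2}\langle b_{k,o},\bigotimes_{l=1}^d(1,X_l)\rangle$. Computing moments of uniform signs gives
$$\sum_X\xi_o(X)^2=\|b_{k,o}\|^2,\qquad\sum_X\xi_o(X)^2\langle\bar X,\zeta\rangle=\langle b_{k,o},A_k(\zeta)b_{k,o}\rangle.\tag{12}$$
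The distribution proportional to $\xi_o^2$ has density at most $(1+d)^d$ with respect to the uniform distribution. Under the uniform distribution, $\mathbb Ee^{d\|\bar X\|^2/4}\le2^{d/2}$. Jensen's inequality gives
$$\sum_X\xi_o(X)^2\|\bar X\|^2\le Ck\|b_{k,o}\|^2.\tag{13}$$
Let $\xi_{o,a}$ be the vector of entries $\xi_o(X)$ with $a(X)=a$.

**The function.** Put $\Pi=3k+5$, $S_i=S(s-i)$, $\Lambda_0=20$, and $\Lambda_j=k^4$ for $j\ge1$. Define
$$V=\sum_{v\ne\rm root}\Big(\frac{x_v^2}4-\frac{\pi_v(x_v)_+^2}2\Big),\qquad U=-\sum_{u=(o,a,y)}\pi_u\frac{\|\xi_{o,a}\|^2x_u}{\sqrt{\|\xi_{o,a}\|^2+x_u^2}},$$
$$Q=\frac{S_1^2-s/\Pi}{2560}+\sum_{j=0}^k\big[\Lambda_j(S_{3j}-S_{3j+2})q_j-(S_{3j+1}-S_{3j+4})\phi_j\big].$$
The formula for $Q$ applies on $0\le s\le\Pi$ and is extended periodically. The extension is smooth in $s$.

Assign radius $R=3$ to each memory block and $R=3+j$ to $b_j$. The function $f$ is $V+k^{-7}Q+k^{-19}U$ with two modifications for each block $y$.

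1. We replace $y$ in these terms by $[1-S(\|y\|/(R+1)-1)]y$. This truncation has bounded first and second derivatives, and is the identity for $\|y\|\le R+1$.
2. We add the *wall* $C_0\int_0^{\|y\|-R}S$, where $C_0$ is a large absolute constant.

**Regularity bounds.** The function $q$ and the fractions in $U$ are positively homogeneous of degree two and smooth away from the origin. Their Hessians on the unit sphere are bounded independently of dimension, so their gradients are $C$-Lipschitz. Each fraction has absolute value at most $\|\xi_{o,a}\|^2$ and gradient norm at most $C\|\xi_{o,a}\|$.

The sums $V$ and $\phi_j$, grouped by depth, and the sum $q_j$, grouped by slot, have terms in disjoint variables. In $U$, each $\xi_{o,a}$ is shared by terms of total weight at most five. In $\psi$, each memory block enters two consecutive depths. Truncated registers have norm $O(k)$, and only a bounded number of terms of $Q$ are active near any $s$.

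It follows that the value, gradient and smoothness constant are $O(k^2)$ for $U$ and $O((1+Z)k^6)$ for $Q$. Each depth of $V$ has bounded value, gradient and smoothness constant. Each wall is nonnegative, vanishes at $0$, and has bounded gradient and smoothness constant. This proves the stated bounds on $f$.

**Stationary points.** Let $z$ be regular and $\|\nabla f(w;z)\|\le k^{-22}$. For large $C_0$, the walls force every block to have norm below $R+1$, so all truncations are inactive.

If $\pi_v\le1/4$, the $x_v$-derivative of $V$ plus the walls has magnitude at least $|x_v|/4$. The other terms have total gradient $O(1/k)$. Hence
$$\sum_{\pi_v\le1/4}x_v^2\le1/4.\tag{14}$$
Map $w$ to a leaf with probability proportional to $x_v^2$, and to a fixed leaf if $x_H=0$. By (14), it suffices to show that $\|x_H\|\ge1$.

Suppose not. Then some $h<H$ has $\|x_h\|\ge1>\|x_{h+1}\|$, so $\|\psi\|\ge1$. Also, $\beta_h=1$ whenever $\alpha_h>0$. By (14) and (R2),
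$$\|\mathbf M_0t_0\|^2\ge(\tfrac12-\tfrac14)\cdot\tfrac18=\tfrac1{32}.\tag{15}$$

The gradient in $(s,b)$ of $Q+k^7\cdot(\text{walls})$ has norm at most $\eta:=Ck^{-10}$. Since $\|t_j\|\le3+j$, the gradient of the wall of $b_j$ has nonnegative inner product with $r_j$. Put $\upsilon=1/(2560\Pi)$. We show that at every clock position
$$\partial_sQ\le-\upsilon+Ck^{-3/2}.\tag{16}$$
For large $k$ this contradicts $|\partial_sQ|\le\eta$.

*Case 1: $s\in[3j,3j+1]$, $0\le j\le k$.* Pairing the $b_j$-gradient with $r_j$ and using (10) gives $S_{3j}\Lambda_j\|r_j\|\le\eta$. Therefore
$$\partial_sQ+\upsilon=\Lambda_jS_{3j}'q_j\le C\sqrt{\eta\Lambda_j\|r_j\|^3}\le Ck^{-3/2}.$$

*Case 2: $s\in[3j+1,3j+2]$, $1\le j\le k$.* The same pairing gives $k^4\|r_j\|\le Ck$. By (11),
$$\partial_sQ+\upsilon=S_{3j+1}'(\phi_{j-1}-\phi_j)\le Ck\|r_j\|\le Ck^{-2}.$$

*Case 3: $s\in[1,2]$.* The pairing gives $40\|r_0\|\le32+\eta$. So $\|b_0\|<2$ and its wall is inactive. With $\theta=S_1/20$, stationarity in $b_0$ reads $t_0=(I-\theta\mathbf M_0)b_0+O(\eta)$. Substituting into (11) and using (15),
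$$\phi_0\ge\theta(2-4\theta)\|\mathbf M_0b_0\|^2-C\eta\ge\frac\theta2\|\mathbf M_0t_0\|^2-C\eta\ge\frac{S_1}{1280}-C\eta.$$
Thus $\partial_sQ+\upsilon=S_1'(S_1/1280-\phi_0)\le C\eta$.

*Case 4: $s\in[3j+2,3j+3]$ with $0\le j\le k$, or $s\in[3k+3,3k+4]$.* Here $\partial_sQ\le-\upsilon$, because $q_j\ge0$.

*Case 5: $s\in[3k+4,3k+5]$.* Here $\partial_sQ+\upsilon=S_{3k+4}'\phi_k$. The function $Q$ depends on $x$ only through the $\beta_h$, so $|\partial_{x_u}Q|\le Ck^2|x_u|$.

Call $u=(o,a,y)$ *open* if $\pi_u\ge3/4$ and $\|x_{|u|}\|<3$. For an open node, with $\xi=\|\xi_{o,a}\|$,
$$-\partial_{x_u}f\ge\frac{|x_u|}8+\frac34k^{-19}\frac{\xi^4}{(\xi^2+x_u^2)^{3/2}}\ge\frac{k^{-19}\xi}4.$$
Hence the pairs $(o,a)$ that have an open child carry total mass $\sum\|\xi_{o,a}\|^2\le16k^{-6}$.

Expand $\phi_k$ by (12). By (R3), every term with $\beta_{|v|}>0$ and $\langle a(X),\zeta_o\rangle>2\gamma$ belongs to such a pair. Cauchy–Schwarz and (13) give
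$$\phi_k\le\big(2\gamma\|b_k\|+16k^{-3}\big)\sqrt{Ck\|b_k\|^2}\le Ck^{-3/2}.$$

This proves (16) in all cases. ∎

### B.2 Valid leaves are hard to find

Draw independent secrets $p_o\sim N(0,I/d)$, one for each slot. A *copy with noise* $\sigma\in[1,d^{1/20}]$ is a family $g_o=p_o+\sigma N(0,I/d)$, with independent noise across slots and copies.

For a node $v$ reached by edges $(o_l,a_l,y_l)_{l\le h}$, define
$$E_g(v)=\max_{l\le h}\Big\{\frac{|\langle a_l,g_{o_l}\rangle-y_l|}\tau-4(h-l)\Big\},\qquad E_g({\rm root})=0.$$
Define $E_p$ in the same way. A copy determines a *verifier* $\pi(g)$ and a *guide* $\zeta(g)$:
$$\pi_v(g)=\mathbf 1\{E_g(v)\le2\},\qquad\zeta_o(g)=g_o\,\mathbf 1\{E_g(v)\le4,\ \|g_o\|^2\le\sigma^2+4\}\quad\text{for }o=(v,i).$$
A verifier accepts at most five labels $y$ for each $(o,a)$, as required of a table.

**Lemma 4** *With probability at least $0.99$ over $p$, the following holds. Let every entry of a table be within $\tau$ of the corresponding entry of $(\mathbb E[\pi(g)\mid p],\mathbb E[\zeta(g')\mid p])$, where the copies $g,g'$ may have different noise levels. Then the table is regular, and $\pi_v>1/4$ implies $E_p(v)\le3$.*

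*Proof.* Given $p$ and $v$, Chebyshev's inequality shows that $|E_g(v)-E_p(v)|\le1$ except with probability $H\sigma^2/(d\tau^2)\le\tau$. This proves the last claim.

The mean guide at $o=(v,i)$ equals $\rho_v\bar p_o$, where
$$\rho_v=\Pr(E_{g'}(v)\le4\mid p),\qquad \bar p_o=\mathbb E\big[g_o'\mathbf 1\{\|g_o'\|^2\le\sigma^2+4\}\mid p\big].$$
By symmetry, $\bar p_o=\lambda p_o$ for a scalar $\lambda$. Comparing the Gaussian density at opposite points, on the ball and on its complement, shows that $\lambda\in[0,1]$.

The variable $\|g_o'\|^2$ has mean $\sigma^2+\|p_o\|^2$ and variance at most $d^{-0.7}(1+\|p_o\|^2)$. Chebyshev and Cauchy–Schwarz give
$$\|\bar p_o-p_o\|\le\tau\ \text{ if }\|p_o\|^2\le2,\qquad\|\bar p_o\|\le\tau\ \text{ if }\|p_o\|\ge3.$$
This proves (R1).

A secret has $\|p_o\|^2\notin[1/2,2]$ with probability at most $2e^{-cd}$. So this happens in more than half the slots of some node with probability at most $e^{CHdk}2^d(2e^{-cd})^{d/2}\le0.01$. Exclude that event. If $\pi_v>1/4$, then $E_p(v)\le3$ and $\rho_v\ge1-\tau$. The average in (R2) is then at least $1/4-C\tau$.

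Finally, suppose $\langle a,\zeta_o\rangle>2\gamma$. Then $\rho_v\langle a,\bar p_o\rangle>\gamma$. This forces $\gamma\le\langle a,p_o\rangle\le3$ and $\rho_v>\gamma/3>\tau$, so $E_p(v)\le5$. Round $\langle a,p_o\rangle$ up to a label $y$. The child $(o,a,y)$ has $E_p\le1$, so its mean verifier entry is at least $1-\tau$. This proves (R3). ∎

**Lemma 5** *Suppose a procedure sees verifiers and guides from at most $d$ copies $g^\iota$, whose noise levels satisfy $\mathcal I:=\sum_\iota\sigma_\iota^{-2}\le Hk^{-10}$. Then it outputs a leaf with $E_p\le3$ with probability at most $1/20$.*

*Proof.* Call a copy *visible* at $v$ if $|\langle a_l,g_{o_l}\rangle-y_l|\le4H\tau$ on every edge leading to $v$. Reveal $g_o^\iota$ for all slots of all nodes where copy $\iota$ is visible. These data determine the verifiers and guides, since an invisible node has $E_g>4$.

Visibility depends only on data revealed at smaller depths. Given the revealed data, the secrets are therefore independent Gaussians with covariance at most $I/d$. Their means $\hat p_o$ satisfy
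$$\sum_{\iota\text{ visible}}\sigma_\iota^{-2}(g_o^\iota-\hat p_o)=\hat p_o.\tag{17}$$
In particular, along the output path, $|\langle a_l,p_{o_l}-\hat p_{o_l}\rangle|\le\tau$ for all $l$, except with probability $H/(d\tau^2)\le\tau$.

Suppose this holds and the leaf has $E_p\le3$. Then $|\langle a_l,p_{o_l}\rangle-y_l|\le4H\tau$ for all $l$. Let $I_l$ be the set of copies visible at depth $l$ of the path. By (17) and $y_l\ge\gamma$,
$$\sum_{\iota\in I_{l-1}}\sigma_\iota^{-2}\langle a_l,g_{o_l}^\iota-p_{o_l}\rangle\ge\gamma-(4H+1+\mathcal I)\tau.$$
The copies that remain in $I_l$ contribute at most $8H\tau\mathcal I$. Since $H^2\tau=o(\gamma)$, summing over $l$ gives
$$\sum_{l=1}^H\ \sum_{\iota\in I_{l-1}\setminus I_l}\sigma_\iota^{-2}\langle a_l,g_{o_l}^\iota-p_{o_l}\rangle\ge H\gamma/2.\tag{18}$$

Each copy appears at most once in (18). For a fixed leaf and a fixed assignment of copies to depths, the left side is a centered Gaussian with variance at most $\mathcal I/d$. It exceeds $H\gamma/2$ with probability at most
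$$\exp\big(-H^2\gamma^2d/(8\mathcal I)\big)\le e^{-Hdk^2/8}.$$
There are at most $e^{CHdk}(H+1)^d$ choices of leaf and assignment. A union bound finishes the proof for large $k$. ∎

### B.3 Placing the instance inside the drift profile

Let $m$ attain the maximum in $\mathcal R_\kappa$, and put $\mu=\delta_m/2\in(0,1]$. Choose $k=\lceil C\log(KT)\rceil$ with $C$ large, and set
$$\epsilon=k^{-11}\min\{\mu,(\mu/Km)^{1/\kappa}\},\qquad H=\lceil\epsilon^{2-\kappa}\rceil.$$
The minimum is read as $\mu$ if $m=0$. Then
$$\epsilon\ge k^{-11}\sqrt{\mathcal R_\kappa}/2\ge k^{-11}(KT)^{-1/3}/2.$$
Hence $H$, $1/\epsilon$ and $2KT$ are all at most $d^{1/20}$.

**Clients.** Take $N$ clients with one example each. Every client has a verifier $\pi$ from its own copy with noise $\sqrt{KT}$. In addition, $\lfloor\mu N\rfloor$ clients have a guide $\zeta$ from a further copy with noise $\mu/\epsilon$. For the other clients, $\zeta=0$.

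The target encoder, and the encoders of age less than $m$, output $(\pi,\zeta/\mu)$. Older encoders output $(\pi,0)$. The drift is zero at ages below $m$ and at most $2\mu=\delta_m$ at the remaining ages. So (2) holds, and the same bounds hold for the per-client average $\bar d^t$.

Let $\bar z$ be the average target table. For large $N$, the law of large numbers shows that $\bar z$ meets the hypothesis of Lemma 4 with probability at least $0.99$. Thus the conclusions of that lemma hold with probability at least $0.98$. Call such an instance *good*.

**Loss.** Start from $w_0=0$ and define
$$\ell(z;w)=c\,\epsilon^{\kappa-2}f(\epsilon^{3-\kappa}w;z).$$
Since $f$ is affine in $z$, we have $F_S=\ell(\bar z;\cdot)$. Every activation has $Z\le3/\epsilon$. On a good instance, Lemma 3 gives the following.

- Gradient norms are at most $Cc\epsilon(\sqrt H+k+3/\epsilon)\le Cc$.
- The initial gap is at most $Cc\epsilon^{\kappa-2}H\le Cc$.
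- For $\kappa=4$, $F_S$ is $Cc$-smooth by (R1).
- For $\kappa=3$, each loss has smoothness constant at most $Cc\epsilon(1+3/\epsilon)\le Cc$.

All assumptions therefore hold when $c$ is a small multiple of $\min\{1,\Delta\}$.

**Information available to the server.** The server sees at most $KT$ verifiers. By Markov's inequality, with probability at least $0.95$ it sees at most $20\mu Km$ guides. The sampled client identities are independent of the secrets and copies, so we may condition on them. On this event,
$$\mathcal I\le1+20Km\epsilon^2/\mu\le Hk^{-11}+20Hk^{-33}\le Hk^{-10}.$$

Apply the leaf map of Lemma 3 to $\epsilon^{3-\kappa}\hat w$. If the instance is good and $\|\nabla F_S(\hat w)\|\le c\epsilon k^{-22}$, Lemmas 3 and 4 produce a leaf with $E_p\le3$ with probability at least $1/2$. By Lemma 5, the probability that the instance is good and the gradient is this small is at most $0.05+2/20$.

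So with probability greater than $1/2$, the instance is good and $\|\nabla F_S(\hat w)\|>c\epsilon k^{-22}$. Some fixed good instance therefore satisfies
$$\mathbb E\|\nabla F_S(\hat w)\|^2\ge\tfrac12c^2\epsilon^2k^{-44}\ge\tfrac18c^2k^{-66}\mathcal R_\kappa.$$
This proves Theorem 2. ∎
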